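# Global Convergence of Softmax Policy Gradient with Linear Function Approximation: The Case of MDPs with Diverse Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient with linear function approximation (Lin-SPG) can fail on a three-armed bandit with exactly linear rewards. We show that it solves Markov decision processes (MDPs) with infinite state spaces in polynomially many episodes under two structural conditions. The features must preserve, with bounded distortion, the ordering of the *optimal* action values. They must also be diverse, in a sense that holds when the available actions are drawn independently from a bounded density. The approximation error need not be small, and no other policy's values need to be represented or ordered. The algorithm is plain REINFORCE, with any initialization and any constant learning rate. The expected suboptimality of its last iterate is $\Theta(T^{-1/3})$ on every such instance, with constants and burn-in polynomial in the horizon and the other problem parameters. We also prove polynomial convergence for stationary policies in discounted MDPs, when the features order the action values of each log-linear policy.

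**Keywords:** Softmax Policy Gradient, Linear Function Approximation, Markov Decision Processes, Global Convergence, Feature Diversity

## 1 Introduction

Softmax policy gradient (PG), or REINFORCE (Williams, 1992; Sutton et al., 1999), is the basic algorithm of policy optimization. With one parameter per state-action pair, it converges to an optimal policy (Agarwal et al., 2021; Mei et al., 2020). This remains true with sampled gradients and arbitrary constant learning rates in bandits (Mei et al., 2024) and finite-horizon MDPs (Robertson et al., 2025), although tabular convergence can take exponential time (Li et al., 2021; Huang et al., 2026).

Large state spaces require function approximation, and there much less is known. The usual guarantees concern natural PG (Agarwal et al., 2021), or assume a uniformly nondegenerate Fisher matrix (Liu et al., 2020; Ding et al., 2022), which softmax policies lose as they become deterministic. Both kinds of bound contain an additive approximation error. Chen et al. (2026) prove global convergence for log-linear policies on general state spaces, for the exact, entropy-regularized gradient flow when the regularized values of all policies are realizable.

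Mei et al. (2023) proposed that the *ordering* of the actions matters more than the approximation error. Lin et al. (2025) showed that ordering alone is insufficient, and proved convergence of Lin-SPG under additional sign conditions on inner products of feature differences. Their analysis covers a single state, and their $O(1/T)$ bound involves an uncontrolled constant that depends on the iterates. They leave MDPs open. We address the question behind this line of work:

> *Can unmodified softmax PG efficiently find an optimal policy in a large MDP whose values its features cannot represent?*

**Contribution 1:** In Section 3, we replace the sign conditions by a diversity condition on the features. We verify it in a smoothed model and use it to determine the Fisher matrix up to constant factors.

**Contribution 2:** In Section 4, we prove our main result. If the features are diverse and order $Q^\star$, then Lin-SPG with any constant learning rate converges almost surely and finds an $\epsilon$-optimal policy in $O(\epsilon^{-3})$ episodes. The constant is polynomial in the horizon. To our knowledge, this is the first polynomial guarantee without an error floor for unregularized softmax PG in MDPs with nonrealizable values. We also prove that the rate is tight on every instance satisfying our assumptions.

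**Contribution 3:** In Section 5, we prove polynomial convergence in discounted MDPs with one shared parameter vector, under an ordering condition for all log-linear policies. Only the initial distribution has to be diverse.

## 2 Problem Formulation

Consider an episodic MDP with horizon $H$, a standard Borel state space, $K\ge2$ actions, initial distribution $\nu$, and transition kernels $P_h(\cdot\mid s,a)$. The rewards $R_h$ may be random, and every return $G_h=\sum_{j\ge h}R_j$ lies in $[0,1]$. We are given features $\phi_h(s,a)\in\mathbb R^d$, where $d\ge2$ and $\|\phi_h(s,a)-\phi_h(s,b)\|\le1$. The parameter $\boldsymbol\theta=(\theta^1,\dots,\theta^H)$ defines the policy
$$\pi_h(a\mid s)\propto\exp\langle\theta^h,\phi_h(s,a)\rangle .$$
We write $J(\boldsymbol\theta)$ and $Q_h^{\boldsymbol\theta}$ for its expected return and action values. The optimal counterparts over all policies are $J^\star$ and $Q_h^\star$.

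**Algorithm 1 (Lin-SPG).** Given $\boldsymbol\theta_1$ and $\eta>0$, for $t=1,2,\dots$, sample one episode using $\boldsymbol\theta_t$. Then, for every $h$, set
$$\theta^h_{t+1}=\theta^h_t+\eta g^h_t,\qquad g_t^h=G_h\Big(\phi_h(s_h,a_h)-\sum_b\pi_h(b\mid s_h)\phi_h(s_h,b)\Big).$$

Note that $\|g_t^h\|\le1$. We use the following normalization.

**Assumption 1 (Nonvanishing Returns).** There is $\sigma>0$ such that $\mathbb E[G_h^2\mid s_h,a_h]\ge\sigma^2$ for every $h$ and every policy.

This can always be arranged with $\sigma=1/2$, by halving all rewards and adding $1/2$ to the last one.

**Notation.** When the stage and state are clear, we write $\theta=\theta^h$, $\pi_a=\pi_h(a\mid s)$, $\phi_a=\phi_h(s,a)$ and $\phi_{ab}=\phi_a-\phi_b$. For a state distribution $\mu$, let
$$F(\theta)=\mathbb E_{\mu}\sum_{a<b}\pi_a\pi_b\,\phi_{ab}\phi_{ab}^\top,\qquad m(\theta)=\mathbb E_{\mu}\sum_{a<b}\pi_a\pi_b .$$
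The matrix $F$ is the Fisher matrix. Expectation given the first $t-1$ episodes is denoted by $\mathbb E_t$.

## 3 Feature Conditions for Large State Spaces

### 3.1 Ordering and Diversity

A unit vector $w$ *orders* a function $Q$ *with slopes in* $[\Delta,\Lambda]$ if, for all $s,a,b$ with $\langle w,\phi_{ab}\rangle\ge0$,
$$\Delta\langle w,\phi_{ab}\rangle\le Q(s,a)-Q(s,b)\le\Lambda\langle w,\phi_{ab}\rangle .$$

**Assumption 2 (Ordering of Optimal Values).** There are $0<\Delta\le\Lambda$ such that each $Q_h^\star$ is ordered by some $w_h$ with slopes in $[\Delta,\Lambda]$.

In a finite bandit this is equivalent to the ordering condition of Mei et al. (2023) and Lin et al. (2025). In general it says that $Q^\star_h(s,a)=f_{h,s}(\langle w_h,\phi_h(s,a)\rangle)$, where the increasing link $f_{h,s}$ is unknown and may be different at every state. The approximation error can therefore be of the same order as the advantages themselves.

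For a unit vector $u$, call action $a$ *$\epsilon$-top* if $\langle u,\phi_a\rangle\ge\max_b\langle u,\phi_b\rangle-\epsilon$. We call a state distribution $\mu$:

- *$L$-spread* if, for all unit $u$ and all $\epsilon>0$,
$$\sum_{a<b}\mathbb P_\mu\big(|\langle u,\phi_{ab}\rangle|\le\epsilon\big)\le L\epsilon;$$
- *$\lambda$-diverse* if, for all orthonormal $u,v$ and all $\epsilon\in(0,1]$,
$$\sum_{a<b}\mathbb E_\mu\big[\langle v,\phi_{ab}\rangle^2\,\mathbf 1\{a\text{ and }b\text{ are }\epsilon\text{-top for }u\}\big]\ge\lambda\epsilon .$$

Together, these say that ties of width $\epsilon$ have probability of order $\epsilon$, and that the tied actions differ in the remaining directions.

**Assumption 3 (Feature Diversity).** The distribution $\nu$ and all transition distributions are $L$-spread. Under every policy, the law of each $s_h$ is $\lambda$-diverse. Each condition refers to the features of the stage concerned.

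Both properties are preserved by mixtures. A distribution is $p\lambda$-diverse as soon as it has a $\lambda$-diverse component of weight $p$. The assumption is related to the margin, covariate diversity and smoothing conditions used for greedy bandit algorithms (Bastani et al., 2021; Kannan et al., 2018).

**Proposition 1.**

*(a) Suppose that, conditionally on a latent variable, $\phi_1,\dots,\phi_K$ are independent, have norm at most $1/2$, and have all two-dimensional marginal densities at most $B$. Suppose that each action has the same conditional law as some other action. Then $\mu$ is $K^2B$-spread and $(2^{13}K^4B^2)^{-1}$-diverse.*

*(b) Suppose that $(\phi_{21},\dots,\phi_{K1})$ has a bounded joint density that is bounded away from zero near the origin. Then $\mu$ is $L$-spread and $\lambda$-diverse for some $L,\lambda>0$.*

The proofs for this section are in Appendix A. Part (a) covers actions drawn i.i.d. from any bounded density on the ball, which may depend arbitrarily on the latent state. It also covers *arbitrary* features after smoothing. Offer each action in two copies, and perturb them independently and uniformly in a ball of radius $\varsigma$. Then $B=d/(2\pi\varsigma^2)$, so $L$ and $1/\lambda$ are polynomial in $K$, $d$ and $1/\varsigma$.

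The assumptions impose no linear structure on the dynamics. Take any kernels satisfying Assumption 3 and any ordered functions $q_h\in[0,1]$, with $q_{H+1}=0$. The rewards
$$R_h=\frac{2+q_h(s,a)-\mathbb E[\max_bq_{h+1}(s',b)\mid s,a]}{3H}$$
give $Q_h^\star=(q_h+2(H-h+1))/(3H)$, and all three assumptions hold.

Some condition beyond ordering is necessary. Even when $Q^\star$ is exactly linear, every algorithm needs exponentially many samples in the worst case (Weisz et al., 2022).

**Constants.** Let
$$N=\max\{2,H,L,1/\lambda,\Lambda,1/\Delta,1/\sigma,\eta,1/\eta\}.$$
The letters $c,C$ denote numbers in $[N^{-p},N^p]$ for an absolute $p$, and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. Taking $\epsilon=1$ in the definition of spread gives $K^2\le4L$.

### 3.2 The Fisher Matrix and the Suboptimality Gap

For $\theta\in\mathbb R^d$ and a unit vector $w$, put
$$k=\frac1{1+\|\theta\|},\qquad y=\theta-\langle w,\theta\rangle w .$$
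The constants in the next two lemmas depend only on $L$ and $\lambda$.

**Lemma 2.** *If $\mu$ is $L$-spread, then*

*(i) $\operatorname{tr}F\le m$ and $m+\theta^\top F\theta\le4Lk$;*

*(ii) $w^\top Fw\le Ck^3(1+\|y\|^2)$.*

*If $\mu$ is also $\lambda$-diverse, then*

*(iii) $v^\top Fv\ge\lambda k/(eK)^2$ for every unit $v\perp\theta$;*

*(iv) $w^\top Fw\ge ck^3(1+\|y\|^2)$.*

Thus the Fisher matrix decays only polynomially in $\|\theta\|$. In a finite bandit it decays exponentially along almost every ray, which is what allows a suboptimal action to trap the algorithm. The scales $k$ and $k^3$ are known for logistic regression (Chardon et al., 2024).

**Lemma 3.** *Let $w$ order $Q$ with slopes in $[\Delta,\Lambda]$, and define*
$$\ell_\mu(\theta)=\mathbb E_\mu\Big[\max_aQ(s,a)-\sum_a\pi_aQ(s,a)\Big].$$
*If $\langle w,\theta\rangle\ge0$ and $\mu$ is $L$-spread, then $\ell_\mu(\theta)\le C\Lambda k^2(1+\|y\|^2)$. If $\mu$ is also $\lambda$-diverse, then $\ell_\mu(\theta)\ge c\Delta k^2(1+\|y\|^2)$.*

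The loss is quadratic in the angle between $\theta$ and $w$. Similar quadratic bounds underlie fast rates for value-based methods (Hu et al., 2021; Duan and Wainwright, 2024).

## 4 Global Convergence for Arbitrary Learning Rates

With an arbitrary learning rate, the expected return need not improve. Moreover, until the later stages have been learned, $Q_h^{\boldsymbol\theta}$ need not be ordered, and may drive $\theta^h$ far in a wrong direction. We need potentials that control both effects.

### 4.1 Decomposition of Stochastic Process

Fix a stage and write $w=w_h$. For a constant $r\ge1$, define
$$\rho=\sqrt{r^2+\|\theta\|^2},\qquad U=\rho+\langle w,\theta\rangle,\qquad D=\rho-\langle w,\theta\rangle,\qquad W=\min\{U,D\}.$$
Both $U$ and $D$ are positive. The parameter is long and points along $w$ when $U$ is large and $D$ is small. Primes denote values after one update.

**Lemma 4.** *Under Assumptions 1–3, $r\le C$ can be chosen so that the following holds. At every iteration,*
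$$\mathbb E_t[\rho'-\rho]\le C/\rho^2,\qquad \mathbb E_t(\rho'-\rho)^2\le C/\rho^2,\tag{1}$$
$$\mathbb E_t(U'-U)^2+\mathbb E_t(D'-D)^2\le C(1+W)/\rho^2.\tag{2}$$
*If $Q_h^\star-Q_h^{\boldsymbol\theta_t}\le(r\rho)^{-1/2}$ everywhere, then also*
$$\mathbb E_t[U'-U]\ge\frac{c(1+W)}{\rho^2},\qquad \frac{c-CW}{\rho^2}\le\mathbb E_t[D'-D]\le\frac{C-cW}{\rho^2}.\tag{3}$$

*Proof sketch.* Ordering gives the mean update a component of order $w^\top Fw\asymp W/\rho^2$ along $w$. Since $\rho$ is convex, sampling noise adds a positive drift of order $1/\rho^2$ to both potentials. For large $r$, this drift dominates the error terms. In particular, $U$ increases even when $\theta$ points exactly along $-w$. Appendix B.1 has the complete proof. ∎

### 4.2 Guarantee and Rate of Convergence

**Theorem 5.** *Under Assumptions 1–3, run Algorithm 1 with any constant $\eta>0$ from any $\boldsymbol\theta_1$. For all $T\ge C(1+\|\boldsymbol\theta_1\|)^3$,*
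$$c\,T^{-1/3}\le\mathbb E[J^\star-J(\boldsymbol\theta_T)]\le C\,T^{-1/3},$$
*and, for all $z\ge0$,*
$$\mathbb P\big(J^\star-J(\boldsymbol\theta_T)>C(1+z)T^{-1/3}\big)\le e^{-z}+e^{-cT^{1/12}}.$$
*Almost surely, $J^\star-J(\boldsymbol\theta_T)=O(T^{-1/3}\ln T)$ and $\theta^h_T/\|\theta^h_T\|\to w_h$ for every $h$.*

*Proof sketch.* By (1), all parameters have norm $O(T^{1/3})$ up to time $T$. By (3), a stage therefore tolerates errors of order $T^{-1/6}$ from later stages. Within this tolerance, $U$ reaches order $T^{1/3}$ in $T/(4H)$ episodes, and $D$ falls below $T^{1/12}$ in as many again. The stage then has loss $O(T^{-1/4})$, well inside the tolerance of the earlier stages.

Errors thus do not compound, and backward induction aligns every stage by about time $T/2$. From then on, the two-sided drift in (3) keeps $D$ of order one, so the loss has order $D/\rho\asymp T^{-1/3}$. Appendix B.2 has the complete proof. ∎

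Unlike the rates of Lin et al. (2025), these bounds contain no quantity that depends on the iterates. Theorem 5 also shows that the expected regret is $\Theta(T^{2/3})$, so the $1/T$ behavior of finite bandits does not persist under diverse features. Backward induction is used by Robertson et al. (2025) for asymptotic convergence of tabular REINFORCE. Here the stages' learning times add up, which gives polynomial dependence on $H$.

## 5 Global Convergence: Discounted Setting

Now let the MDP be stationary, with discount $\gamma\in[0,1)$, rewards in $[0,1-\gamma]$, one feature map and one parameter $\theta$. Let $\mu_\pi$ be the normalized discounted state occupancy of a policy $\pi$.

To form the update, run the policy for $j$ steps with probability $(1-\gamma)\gamma^j$, $j\ge0$, and record $(s,a)$. Continue for an independent number of steps with the same law, and let $G$ be the reward at that step divided by $1-\gamma$. Set
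$$\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=G\Big(\phi_a-\sum_b\pi_b\phi_b\Big).$$
The policy gradient theorem (Sutton et al., 1999) gives $\mathbb E_tg_t=(1-\gamma)\nabla J(\theta_t)$. In the *exact setting*, $g_t$ is replaced by this mean.

**Assumption 4 (Discounted Feature Conditions).** There is $\chi\ge1$ such that each $Q^\theta$ is ordered by some $w_\theta$ with slopes in $[\Delta_\theta,\chi\Delta_\theta]$, for some $\Delta_\theta\ge0$. The distribution $\nu$ and all transition distributions are $L$-spread, and $\nu$ is $\lambda$-diverse.

The case $\chi=1$ is linear realizability of $Q^\theta$ up to a state-dependent baseline. In this section, constants refer to $N=\max\{2,1/(1-\gamma),L,1/\lambda,\chi\}$. Write $\delta(\theta)=J^\star-J(\theta)$.

**Lemma 6.** *Under Assumption 4, there is a constant $c_0\in(0,1]$ such that*
$$(1+\|\theta\|)\,\|\nabla J(\theta)\|\ge c\,\delta(\theta)\qquad\text{whenever }\delta(\theta)\le(1+c_0)\delta(0).$$

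This is a non-uniform Łojasiewicz inequality in the sense of Mei et al. (2020), with $1/(1+\|\theta\|)$ in place of the smallest optimal-action probability. Testing the gradient against the ordering direction is the idea of Mei et al. (2023). Diakonikolas et al. (2020) use mass near the decision boundary in a similar way when learning halfspaces with Massart noise.

**Theorem 7.** *Under Assumption 4, let $\theta_1=0$ and $\eta\in(0,1]$. In the exact setting, $\delta(\theta_{T+1})\le C(\eta T)^{-1/3}$. In the stochastic setting,*
$$\mathbb E\,\delta(\theta_{T+1})\le C\big((\eta T)^{-1/3}+\eta\sqrt T\big),$$
*which is at most $CT^{-1/8}$ for $\eta=T^{-5/8}$.*

*Proof sketch.* The norm grows no faster than $(\eta T)^{1/3}$. By Lemma 6, each step then reduces the gap by order $\eta\delta^2/(\eta T)^{2/3}$, up to sampling error. Appendix C proves both results. ∎

## 6 Conclusions and Future Work

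When the features are diverse, ordering the optimal action values with bounded distortion is enough for plain Lin-SPG to solve a large episodic MDP in polynomially many episodes. Its exact rate with a constant learning rate is $T^{-1/3}$.

Diversity is a real restriction. It removes the need for directed exploration, and Assumption 3 excludes finite state spaces, so our results do not contain those of Lin et al. (2025). We have not optimized the polynomial factors or the stochastic rate in Theorem 7. Links with unbounded distortion and nonlinear policies remain open.

## Appendix A. Proofs of Section 3

We repeatedly use the covariance identity
$$\operatorname{Cov}_{a\sim\pi}(X_a,Y_a)=\sum_{a<b}\pi_a\pi_b(X_a-X_b)(Y_a-Y_b).\tag{4}$$

### A.1 Proof of Proposition 1

**Part (a).** We may condition on the latent variable. Each one-dimensional marginal has density at most $B$, since the support has diameter at most one. Hence $\mathbb P(|\langle u,\phi_{ab}\rangle|\le\epsilon)\le2B\epsilon$, which gives the spread bound.

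Fix orthonormal $u,v$, and put $X_a=\langle u,\phi_a\rangle$. Choose $z$ with $\mathbb P(\max_aX_a\le z)=1/2$. Some action $a$ has $p:=\mathbb P(X_a>z)\ge1/(2K)$. Let $b\ne a$ have the same law as $a$.

Partition $(z,1/2]$ into at most $2/\epsilon$ intervals of length at most $\epsilon$. By Cauchy–Schwarz, $X_a$ and $X_b$ lie in a common interval with probability at least $p^2\epsilon/2$. Conditioning on $\phi_a$, the probability that this happens and $|\langle v,\phi_{ab}\rangle|\le p/(8B)$ is at most
$$p\cdot B\epsilon\cdot\frac{p}{4B}=\frac{p^2\epsilon}4 .$$
Independently, all other scores are at most $z$ with probability at least $1/2$. In that case $a$ and $b$ are both $\epsilon$-top. The sum defining diversity is thus at least
$$\frac12\cdot\frac{p^2\epsilon}4\cdot\Big(\frac p{8B}\Big)^2\ge\frac{\epsilon}{2^{13}K^4B^2}.$$

**Part (b).** Each $\phi_{ab}$ has a bounded density on the unit ball, so $\mu$ is spread. Choose $\varsigma\le1$ such that the joint density is bounded below on $\{\max_a\|\phi_{a1}\|\le\varsigma\}$. Within this set, impose
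$$0\le\langle u,\phi_{21}\rangle\le\epsilon\varsigma/4,\qquad\langle v,\phi_{21}\rangle\ge\varsigma/2,\qquad\langle u,\phi_{a1}\rangle\le0\quad(a\ge3).$$
The resulting region has volume at least a positive multiple of $\epsilon$, uniformly in $u,v$. Actions 1 and 2 are $\epsilon$-top throughout it, so $\mu$ is diverse. ∎

### A.2 Proof of Lemma 2

**(i)** The trace bound follows from $\|\phi_{ab}\|\le1$. The function $\zeta(z)=(1+z^2)e^{-z}$ decreases from 1 to 0 on $[0,\infty)$ and has integral 3. Since $\pi_a\pi_b\le e^{-|\langle\theta,\phi_{ab}\rangle|}$, for $\theta\neq0$,
$$m+\theta^\top F\theta\le\sum_{a<b}\mathbb E\,\zeta(|\langle\theta,\phi_{ab}\rangle|)\le\int_0^\infty(-\zeta'(z))\frac{Lz}{\|\theta\|}\,dz=\frac{3L}{\|\theta\|}.$$
For every $\theta$, the middle sum is also at most $\binom K2\le L$. Together these give the bound $4Lk$.

**(ii)** Let $x=\langle w,\theta\rangle$ and $S=1+\|\theta\|^2$, and write $w=(x/S)\theta+w'$. Then $x^2/S^2\le1/S$ and $\|w'\|^2\le1-x^2/S=(1+\|y\|^2)/S$. By (i),
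$$w^\top Fw\le\frac{2x^2}{S^2}\theta^\top F\theta+2\|w'\|^2\operatorname{tr}F\le\frac{8Lk(1+\|y\|^2)}S\le16Lk^3(1+\|y\|^2).$$

**(iii)** Take $u=\theta/\|\theta\|$, or any unit $u\perp v$ if $\theta=0$. The logit of a $k$-top action is within 1 of the largest logit, so its probability is at least $1/(eK)$. Now apply diversity with $\epsilon=k$.

**(iv)** With the same $u$, the expected number of pairs of $k$-top actions is at least $\lambda k$. The expected number of pairs with $|\langle w,\phi_{ab}\rangle|\le\lambda k/(2L)$ is at most $\lambda k/2$. Therefore
$$w^\top Fw\ge\frac1{(eK)^2}\cdot\frac{\lambda k}2\cdot\Big(\frac{\lambda k}{2L}\Big)^2\ge ck^3.\tag{5}$$
This settles $\theta=0$. Otherwise, $\|\theta\|w-\langle w,u\rangle\theta$ is orthogonal to $\theta$ and has norm $\|y\|$. By (iii), (i) and (5),
$$ck\|y\|^2\le2\|\theta\|^2w^\top Fw+2\theta^\top F\theta\le2k^{-2}w^\top Fw+8Lk\le Ck^{-2}w^\top Fw .$$
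Combining this with (5) proves (iv). ∎

### A.3 Proof of Lemma 3

As $z\to\infty$, the policy with parameter $\theta+zw$ concentrates on the maximizers of $\langle w,\phi_a\rangle$. These actions maximize $Q(s,\cdot)$. By (4),
$$\frac{d}{dz}\sum_a\pi_aQ(s,a)=\sum_{a<b}\pi_a\pi_b\langle w,\phi_{ab}\rangle\big(Q(s,a)-Q(s,b)\big)\ge0 .$$
Integrating over $z$ and $s$ gives
$$\Delta I\le\ell_\mu(\theta)\le\Lambda I,\qquad I=\int_0^\infty w^\top F(\theta+zw)w\,dz .$$
The component $y$ is constant along this ray. Since $\langle w,\theta\rangle\ge0$,
$$(\|\theta\|+z)/\sqrt2\le\|\theta+zw\|\le\|\theta\|+z .$$
The claims follow from Lemma 2(ii), Lemma 2(iv), and $\int_0^\infty(1+\|\theta\|+z)^{-3}dz=k^2/2$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4

Condition on the past and omit $t$ and $h$. Let $\mu$ be the current law of $s_h$, which is spread and diverse. Put $\bar\theta=\theta/\rho$ and $q=w^\top Fw$. Lemma 2(i) gives $\bar\theta^\top F\bar\theta\le4Lk/\rho^2$.

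**Moments of the update.** By (4) and Assumption 1,
$$\mathbb Eg=\mathbb E_\mu\sum_{a<b}\pi_a\pi_b\big(Q^{\boldsymbol\theta}(s,a)-Q^{\boldsymbol\theta}(s,b)\big)\phi_{ab},\qquad\sigma^2F\preceq\mathbb E[gg^\top]\preceq F .$$
Values lie in $[0,1]$, so Cauchy–Schwarz gives
$$|\langle\theta,\mathbb Eg\rangle|\le\sqrt{m\,\theta^\top F\theta}\le4Lk,\qquad\mathbb E\|g\|^2\le4Lk.\tag{6}$$

Suppose that $0\le Q^\star-Q^{\boldsymbol\theta}\le\varepsilon$ everywhere. By Assumption 2, $Q^\star(s,a)-Q^\star(s,b)=\alpha_{ab}(s)\langle w,\phi_{ab}\rangle$ with $\alpha_{ab}(s)\in[\Delta,\Lambda]$. Hence $\mathbb Eg=Mw+f$, where
$$M=\mathbb E_\mu\sum_{a<b}\pi_a\pi_b\alpha_{ab}\phi_{ab}\phi_{ab}^\top,\qquad\Delta F\preceq M\preceq\Lambda F,$$
and $|\langle v,f\rangle|\le\varepsilon\sqrt{m\,v^\top Fv}$ for every vector $v$. Young's inequality yields
$$|\bar\theta^\top Mw|\le\frac12w^\top Mw+\frac{2\Lambda Lk}{\rho^2},$$
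$$|\langle w,f\rangle|\le\frac{\Delta q}4+\frac{4Lk\varepsilon^2}\Delta,\qquad|\langle\bar\theta,f\rangle|\le2Lk(\varepsilon^2+\rho^{-2}).$$
With $C_1=2\Lambda L+4L/\Delta+2L$, it follows that
$$\frac{\Delta q}4-C_1k(\varepsilon^2+\rho^{-2})\le\langle w\pm\bar\theta,\mathbb Eg\rangle\le2\Lambda q+C_1k(\varepsilon^2+\rho^{-2}).\tag{7}$$

**Effect of the noise.** Set
$$\beta=\frac{\eta\sigma^2\lambda}{3(eK)^2},\qquad r=\max\{1,\,2\eta,\,4C_1/\beta\}.$$
Write $\rho'=\rho+\eta\langle\bar\theta,g\rangle+\xi$. Expanding $\rho'^2$ gives the identity
$$\xi=\frac{\eta^2\big(\|g\|^2-\langle\bar\theta,g\rangle^2\big)}{\rho'+\rho+\eta\langle\bar\theta,g\rangle}.$$
The denominator lies in $[\rho,3\rho]$, because $|\rho'-\rho|\le\eta\le\rho/2$. The numerator lies between $\eta^2\langle v,g\rangle^2$ and $\eta^2\|g\|^2$ for any unit $v\perp\theta$. Such a $v$ exists since $d\ge2$. By Lemma 2(iii) and (6),
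$$\frac{\eta\beta k}\rho\le\mathbb E\xi\le\frac{4L\eta^2k}\rho,\qquad\mathbb E\xi^2\le\frac{4L\eta^4k}{\rho^2}.\tag{8}$$

**Conclusion.** Now that $r$ is fixed, we have $k\asymp1/\rho$. Since $\rho\le\max\{U,D\}\le2\rho$,
$$1+\|y\|^2\asymp r^2+\|y\|^2=UD\asymp\rho W.\tag{9}$$
Lemma 2 therefore gives $q\asymp W/\rho^2$. The increments are
$$U'-U=\eta\langle w+\bar\theta,g\rangle+\xi,\qquad D'-D=-\eta\langle w-\bar\theta,g\rangle+\xi .$$
Bounds (1) and (2) follow from (6), (8), $\mathbb E\langle\bar\theta,g\rangle^2\le4Lk/\rho^2$ and $\mathbb E\langle w,g\rangle^2\le q$.

If $\varepsilon^2\le1/(r\rho)$, the error term in (7) is at most $2C_1k/(r\rho)\le\beta k/(2\rho)$. Then (7) and (8) give
$$\mathbb E[U'-U]\ge\frac{\eta\Delta q}4+\frac{\eta\beta k}{2\rho},$$
$$\frac{\eta\beta k}{2\rho}-2\eta\Lambda q\le\mathbb E[D'-D]\le\frac{Ck}\rho-\frac{\eta\Delta q}4 .$$
These imply (3). ∎

### B.2 Proof of Theorem 5

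We use exponential drift bounds in the style of Hajek (1982). All increments of $\rho$, $U$ and $D$ are at most $2\eta$ in absolute value, and $e^z\le1+z+z^2$ for $|z|\le1$. By Lemma 4, there is a constant $\omega\le1/(2\eta)$ such that always
$$\mathbb E_te^{\omega(\rho'-\rho)}\le1+C/\rho^2,\tag{10}$$
and, whenever (3) applies,
$$\mathbb E_te^{-\omega(U'-U)}\le1-c_1/\rho^2,\qquad\mathbb E_te^{\omega(D'-D)}\le1+(C-cW)/\rho^2\tag{11}$$
for a constant $c_1>0$.

Fix $T$ and put $\tau=T^{1/3}$. We use finitely many conditions of the form "$\tau$ is large". Each holds once $\tau\ge C(1+\|\boldsymbol\theta_1\|)$, and none depends on the stage. The first is that $\rho_1^h\le\tau$ for all $h$.

**Step 1: The norms are $O(\tau)$.** Use (10) when $\rho_t\ge\tau$, and the increment bound otherwise. This gives
$$\mathbb Ee^{\omega\rho_{t+1}}\le(1+C/\tau^2)\,\mathbb Ee^{\omega\rho_t}+e^{\omega\tau+1}.$$
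Since $T/\tau^2=\tau$, we obtain $\mathbb Ee^{\omega\rho_t}\le Te^{C\tau}$ for $t\le T$. By Markov's inequality, there is a constant $A$ such that
$$\mathbb P(\rho_t^h>A\tau)\le Te^{-\tau}\qquad\text{for all }h\text{ and }t\le T.\tag{12}$$

**Step 2: Aligned stages have small loss.** Let $\kappa=c_1/(16\omega HA^2)$. Call stage $h$ *aligned* at time $t$ if
$$U_t^h\ge\kappa\tau\qquad\text{and}\qquad D_t^h\le\tau^{1/4}.$$
For large $\tau$, an aligned stage has $\langle w_h,\theta^h\rangle\ge0$, $W=D$ and $\rho\ge\kappa\tau/2$. Let $\ell^h_\mu$ be the loss in Lemma 3 for $Q_h^\star$. By that lemma and (9), an aligned stage satisfies
$$\ell^h_\mu\le CD/\rho\le CD/\tau\tag{13}$$
for every $L$-spread $\mu$. If $\mu$ is also $\lambda$-diverse, then $\ell_\mu^h\ge cD/\rho$.

Telescoping the Bellman equations gives
$$J^\star-J(\boldsymbol\theta)=\sum_h\ell^h_{\mu_h}(\theta^h),\qquad(Q_h^\star-Q_h^{\boldsymbol\theta})(s,a)=\sum_{j>h}\ell^j_{\mu_j^{s,a}}(\theta^j).\tag{14}$$
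Here $\mu_h$ is the law of $s_h$ under $\boldsymbol\theta$, and $\mu_j^{s,a}$ is the law of $s_j$ when starting from $(s,a)$ at stage $h$. The latter is a mixture of transition distributions, so it is $L$-spread.

Call time $t$ *good for $h$* if $\rho_t^h\le A\tau$ and all stages $j>h$ are aligned. At such a time, (13) and (14) give, for large $\tau$,
$$Q_h^\star-Q_h^{\boldsymbol\theta_t}\le CH\tau^{-3/4}\le(rA\tau)^{-1/2}.$$
Thus (3) and (11) hold for stage $h$ at every time that is good for $h$.

**Step 3: Each stage becomes aligned.** Let $n=\lfloor T/(4H)\rfloor\ge T/(8H)$, and set $t_h=1+2n(H-h)$ for $0\le h\le H$. Fix a stage $h$.

Let $I_t$ indicate that all times in $[t_h,t-1]$ are good for $h$. Then $I_{t+1}\le I_t$, and $I_{t+1}$ is determined before episode $t$. By (11),
$$\mathbb E[I_{t+1}e^{-\omega U_{t+1}}]\le e^{-c_1/(A\tau)^2}\,\mathbb E[I_te^{-\omega U_t}].$$
Since $U_{t_h}\ge0$, we get $\mathbb E[I_te^{-\omega U_t}]\le e^{-2\omega\kappa\tau}$ for $t\ge t_h+n$. For these $t$,
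$$\mathbb P(I_t=1,\ U_t<\kappa\tau)\le e^{-\omega\kappa\tau}.\tag{15}$$

Next let $\tilde I_t$ indicate that all times in $[t_h+n,t-1]$ are good for $h$ and have $U\ge\kappa\tau$. At such a time there are two cases.

- If $D\ge\tau^{1/4}/2$, then $W\ge\tau^{1/4}/2$. For large $\tau$, the second bound in (11) is at most $\exp(-c\tau^{-7/4})$.
- Otherwise, $\omega D'\le\omega\tau^{1/4}/2+1$.

Consequently,
$$\mathbb E[\tilde I_{t+1}e^{\omega D_{t+1}}]\le e^{-c\tau^{-7/4}}\,\mathbb E[\tilde I_{t+1}e^{\omega D_t}]+e^{\omega\tau^{1/4}/2+1}.$$
If time $t_h+n$ is good, then $D_{t_h+n}\le2A\tau$. Iterating, for $t_{h-1}=t_h+2n\le t\le T$,
$$\mathbb E[\tilde I_te^{\omega D_t}]\le\exp\big(2\omega A\tau-cn\tau^{-7/4}\big)+Te^{\omega\tau^{1/4}/2+1}.$$
The first term is at most 1 for large $\tau$, because $n\tau^{-7/4}\ge\tau^{5/4}/(8H)$. Hence
$$\mathbb P(\tilde I_t=1,\ D_t>\tau^{1/4})\le4Te^{-\omega\tau^{1/4}/2}.\tag{16}$$

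Exclude the events in (12), (15) and (16) for all stages and all relevant $t\le T$. All times in $[t_H,T]$ are then good for $H$. If all times in $[t_h,T]$ are good for $h$, then stage $h$ is aligned throughout $[t_{h-1},T]$. For $h\ge2$, those times are therefore good for $h-1$. By induction, all stages are aligned throughout $[t_0,T]$.

Let $\Omega_t$ be the event that all stages are aligned and have $\rho\le A\tau$ throughout $[t_0,t]$. For large $\tau$, we have $T-t_0\ge T/3$, and a union bound gives
$$p_T:=\mathbb P(\Omega_T^c)\le e^{-c\tau^{1/4}}.\tag{17}$$

**Step 4: Upper bounds.** On $\Omega_t$, time $t$ is good for every stage, $W=D$, and $\rho\asymp\tau$. So (11) gives constants $C_2,c_2,C_3$ with
$$\mathbb E_te^{\omega D'}\le e^{\omega D}\Big(1+\frac{C_2-c_2D}{\tau^2}\Big)\le(1-\tau^{-2})e^{\omega D}+\tau^{-2}e^{C_3}.$$
The second inequality uses
$$(C_2+1-c_2D)e^{\omega D}\le(C_2+1)e^{\omega(C_2+1)/c_2}\le e^{C_3}.$$
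Iterating from $t_0$, for large $\tau$,
$$\mathbb E[\mathbf 1_{\Omega_T}e^{\omega D_T^h}]\le e^{\omega\tau^{1/4}-\tau/3}+e^{C_3}\le2e^{C_3}.$$
Markov's inequality and a union bound over stages yield
$$\mathbb P\Big(\Omega_T,\ \max_hD_T^h>\frac{C_3+\ln(2H)+z}{\omega}\Big)\le e^{-z}.$$
By (13) and (14), $J^\star-J(\boldsymbol\theta_T)\le C\max_hD_T^h/\tau$ on $\Omega_T$. With (17), this proves the tail bound. Integrating over $z$ on $\Omega_T$, and bounding the gap by 1 elsewhere, gives
$$\mathbb E[J^\star-J(\boldsymbol\theta_T)]\le C/\tau+p_T\le C/\tau .$$

Taking $z=2\ln T$ and applying the Borel–Cantelli lemma gives the almost-sure rate. Since $\sum_Tp_T<\infty$, almost surely every stage also satisfies $U_T\ge\kappa T^{1/3}$ and $D_T\le T^{1/12}$ for all large $T$. This implies $\theta_T^h/\|\theta_T^h\|\to w_h$.

**Step 5: Lower bound.** Let $X_t=\mathbb E[\mathbf 1_{\Omega_t}D_t^1]$. On $\Omega_t$ we have $D^1_{t+1}\le\tau^{1/4}+2\eta$. The lower drift bound in (3) therefore gives constants $c_4>0$ and $C_4\ge1$ such that, for large $\tau$ and $t_0\le t<T$,
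$$\begin{aligned}X_{t+1}&\ge\Big(1-\frac{C_4}{\tau^2}\Big)X_t+\frac{c_4(1-p_T)}{\tau^2}-(\tau^{1/4}+2\eta)p_T\\&\ge\Big(1-\frac{C_4}{\tau^2}\Big)X_t+\frac{c_4}{2\tau^2}.\end{aligned}$$
After $T-t_0\ge\tau^3/3$ steps, $X_T\ge c_4/(4C_4)$. On $\Omega_T$, Step 2 gives
$$J^\star-J(\boldsymbol\theta_T)\ge\ell_\nu^1(\theta_T^1)\ge cD_T^1/\tau .$$
Thus $\mathbb E[J^\star-J(\boldsymbol\theta_T)]\ge c/\tau$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 6

Every occupancy $\mu_\pi$ is $L$-spread. It is also $(1-\gamma)\lambda$-diverse, because $\mu_\pi\ge(1-\gamma)\nu$. Take $w=w_\theta$ and let $\Gamma=\Delta_\theta k^2(1+\|y\|^2)$. The policy gradient theorem, (4) and Lemma 2(iv) give
$$\|\nabla J(\theta)\|\ge\langle w,\nabla J(\theta)\rangle\ge\Delta_\theta\,w^\top Fw\ge ck\Gamma .$$

The performance difference identity (Kakade and Langford, 2002) states that, for every stationary policy $\pi$,
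$$J(\pi)-J(\theta)=\frac1{1-\gamma}\,\mathbb E_{\mu_\pi}\sum_a\big(\pi(a\mid s)-\pi_\theta(a\mid s)\big)Q^\theta(s,a).\tag{18}$$
Let $J_{\min}$ be the smallest return of any policy. If $\langle w,\theta\rangle\ge0$, then (18) and Lemma 3 give $\delta(\theta)\le C\Gamma$. If $\langle w,\theta\rangle\le0$, the same argument for $-Q^\theta$ and $-w$ gives $J(\theta)-J_{\min}\le C\Gamma$. In both cases,
$$\|\nabla J(\theta)\|\ge ck\min\{\delta(\theta),\,J(\theta)-J_{\min}\}.\tag{19}$$

At $\theta=0$ we have $\delta(0)\le C\Delta_0$. Apply (18) to a policy that minimizes $Q^0(s,\cdot)$ at every state. The lower bound of Lemma 3 for $-Q^0$ gives $J(0)-J_{\min}\ge c\Delta_0$. Hence $J(0)-J_{\min}\ge2c_0\delta(0)$ for a constant $c_0\in(0,1]$.

If $\delta(\theta)\le(1+c_0)\delta(0)$, it follows that
$$J(\theta)-J_{\min}\ge c_0\delta(0)\ge c_0\delta(\theta)/2 .$$
Substituting into (19) proves the lemma. ∎

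### C.2 Proof of Theorem 7

Since $\delta\le1$, we may assume $\eta T\ge1$, and also $\eta\sqrt T\le1$ in the stochastic setting. Write $\delta_t=\delta(\theta_t)$.

**Smoothness.** Fix a unit direction, and let $Z_i$ be the directional derivative of $\ln\pi_\theta(a_i\mid s_i)$ at step $i\ge0$. These are martingale differences bounded by 1. The second directional derivative of $\mathbb ER_j$ is
$$\mathbb E\Big[R_j\Big(\sum_{i\le j}Z_i\Big)^2\Big]-\mathbb E\Big[R_j\sum_{i\le j}\operatorname{Var}(Z_i\mid s_i)\Big].$$
Both terms lie in $[0,(1-\gamma)(j+1)]$. Summing with weights $\gamma^j$ shows that $J$ is $1/(1-\gamma)$-smooth.

**Growth of the norm.** Let $\rho=\sqrt{1+\|\theta\|^2}$. The Hessian of $\rho^3$ is at most $6\rho I$, and $\rho$ at most doubles along one step. Hence
$$\rho_{t+1}^3\le\rho_t^3+3\eta\rho_t\langle\theta_t,g_t\rangle+6\eta^2\rho_t\|g_t\|^2 .$$
The bounds (6) hold here with $\mu=\mu_{\pi_{\theta_t}}$, in both settings. Thus $\mathbb E\rho_t^3\le1+36L\eta T$ for $t\le T$, and so $\mathbb E\rho_t^2\le C(\eta T)^{2/3}$.

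**A recursion.** Suppose that nonnegative numbers satisfy $x_{t+1}\le x_t-\alpha x_t^2+b$, where $\alpha>0$ and $b\ge0$. Then
$$x_{T+1}\le\frac1{\alpha T}+bT.\tag{20}$$
Indeed, $\tilde x_t=x_t-b(t-1)$ is nonincreasing, and (20) is immediate if $\tilde x_{T+1}\le0$. Otherwise $\tilde x_{t+1}\le\tilde x_t-\alpha\tilde x_t^2$ for all $t\le T$, so $1/\tilde x_{t+1}\ge1/\tilde x_t+\alpha$.

**Exact setting.** Smoothness and $\eta\le1$ give
$$\delta_{t+1}\le\delta_t-\tfrac12\eta(1-\gamma)\|\nabla J(\theta_t)\|^2 .$$
So Lemma 6 applies at every iteration. Now use (20) with $\alpha=c\eta(\eta T)^{-2/3}$ and $b=0$.

**Stochastic setting.** Smoothness gives
$$\delta_{t+1}\le\delta_t-\eta(1-\gamma)\|\nabla J(\theta_t)\|^2-\zeta_t+\frac{\eta^2}{1-\gamma},\tag{21}$$
where $\zeta_t=\eta\langle\nabla J(\theta_t),g_t-\mathbb E_tg_t\rangle$ is a martingale difference with $|\zeta_t|\le C\eta$. Define
$$Y=\frac{\eta^2T}{1-\gamma}+\max_{t\le T}\Big|\sum_{i\le t}\zeta_i\Big| .$$
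Then $\delta_t\le\delta_1+Y$ for $t\le T+1$, and Doob's $L^2$ inequality gives $\mathbb EY\le C\eta\sqrt T$.

Let $I_t$ indicate that $\delta_i\le(1+c_0)\delta_1$ for all $i\le t$. If $I_{T+1}=0$, then $c_0\delta_1<Y$, and so $\delta_{T+1}\le CY$. For $x_t=\mathbb E[I_t\delta_t]$, inequality (21), Lemma 6 and Cauchy–Schwarz give
$$x_{t+1}\le x_t-c\eta\,\mathbb E[I_t\delta_t^2/\rho_t^2]+C\eta^2\le x_t-c\eta(\eta T)^{-2/3}x_t^2+C\eta^2 .$$
By (20),
$$\mathbb E\delta_{T+1}\le x_{T+1}+C\,\mathbb EY\le C\big((\eta T)^{-1/3}+\eta\sqrt T\big).\qquad∎$$
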